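# Model-Free Resource Allocation for Networked Epidemics through Contact Tracing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geometric programming finds the allocation of resources under which a mean-field epidemic decays fastest, but it needs the contact network as input. This work shows that the same decay rate can be attained for the exact stochastic process, within the same budget, without knowing or estimating the network. We study the G-SEIV model on a weighted digraph with $N$ nodes, bounded node rates, and a convex budget constraint on an allocation that may be revised over time. The controller sees only symptomatic cases and, for a random fraction $q$ of them, who infected them and when. We prove three results. *(i)* If $q=1$, a single policy attains the optimal mean-field decay rate on every strongly connected network for which that rate is positive. *(ii)* Suppose that some affordable allocation has a linear Lyapunov function with decay rate $k>0$ and weights in $[1,\kappa]$. A second policy, given $k$ and $\kappa$, eradicates the disease after $O(\kappa N\log^3(2\kappa)/q)$ expected infections for fixed $k$. *(iii)* For $k=1/4$ and $\kappa$ between a large constant and a small multiple of $N/\log N$, every policy suffers $\Omega(\kappa N\min\{1/q,N\})$ infections on some such network, even if it observes the state of every node. In particular, for a large fixed $\kappa$, tracing lowers the worst-case cost of learning from at least quadratic to linear in the population.

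## I. Introduction

The design of interventions against spreading processes is well understood when the contact network is known. Preciado et al. [2] showed that the best allocation of a budget against an SIS epidemic solves a geometric program. Nowzari, Preciado and Pappas [1] extended this to the Generalized Susceptible-Exposed-Infected-Vigilant (G-SEIV) model, which has asymptomatic transmission, waning immunity and several kinds of resources. These programs take all $N^2$ contact weights as input, and their guarantees concern a mean-field approximation. A health agency has neither the weights nor a mean-field epidemic. It has case reports from one random outbreak, and each report costs an infection. Control from such measurements is the problem left open at the end of [1], and model uncertainty is among the main challenges in the survey [3].

Several works address unknown networks. Han et al. [4] assume a known sparsity pattern and a mean-field time series recorded before control begins. They optimize against all networks consistent with the data, and compare with the full-information optimum numerically. Walsh et al. [5] eliminate a deterministic SIS epidemic with adaptive gains and no network information, but impose no budget. Elahi et al. [6] recover an undirected graph from stationary SIS data and then reduce its spectral radius. Recent work on unknown interference [7] maximizes cumulative outcomes and does not treat extinction. For known graphs, feedback curing is studied in [8], and the cost of uncertain node states in [9]. Tracing as a means of finding and isolating cases is analyzed in [10]. To our knowledge, no earlier policy is proved to match the full-information optimum on an unknown network, and the number of infections needed for eradication under a budget has not been determined.

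Our starting point is that the epidemic itself points to the errors in an allocation. Give each transmission chain a weight equal to its likelihood ratio between a good allocation $x^*$ and the current one $x$. The expected total weight of the surviving chains decays exponentially, whatever $x$ is. The logarithm of the weight is linear in $x-x^*$, with coefficients that can be read from the chain. A surviving chain therefore supplies a direction in which to move resources, and online gradient descent can use it.

We make three contributions, all for the exact Markov process under Assumption 1 below.

1. With complete tracing, we solve the budget-constrained problem of [1] without the network (Theorem IV.2). If the geometric program has optimal decay rate $k^*>0$ on a strongly connected network, the epidemic survives to time $t$ with probability at most $e^{-k^*t+o(t)}$. The policy never sees an exposed node and never exceeds the budget.

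2. With partial tracing, we give a policy that uses only infector–infectee pairs (Theorem IV.6). Given a feasible decay rate and a bound $\kappa$ on the spread of the Lyapunov weights, it eradicates the disease after $O(\kappa N/q)$ expected infections, up to logarithms in $\kappa$ and for a fixed rate. For bounded $\kappa$ it uses $O(1)$ reports per node, however dense the network is.

3. We prove a lower bound that matches this in $N$, $q$ and $\kappa$, up to the factor $\log^3\kappa$, for $q\ge1/N$ and $\kappa$ from a large constant up to order $N/\log N$ (Theorem V.1). It also shows that, without tracing, even complete observation of the node states can require $\Omega(N^2)$ infections.

Several tools are borrowed. Linear Lyapunov functions for exact epidemics appear in [11], [12], and filtering of unobserved node states in [13]. Likelihood ratios along lines of descent are standard for branching processes [14]. Ancestral frequencies are known to give the sensitivity of a population's growth rate [15], and this has been used to model learning in evolution [16]. Learning a Perron vector together with a control is the idea of risk-sensitive actor–critic methods [17]. We use the regret analysis of [18], and our lower bound bounds information one coordinate at a time, as in adaptive sensing [19].

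Sections II and III describe the model and the problems. Section IV analyzes the two policies, Section V proves the lower bound, and Section VI concludes.

### Notation and Preliminaries

A network on $N\ge2$ nodes is a nonnegative matrix $A=[a_{ij}]$ with zero diagonal, where $a_{ij}$ is the weight of the edge from $j$ to $i$. Vector inequalities are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\Pi_K$ is the Euclidean projection onto $K$. We write $\lambda_1(Q)$ for the largest real part of an eigenvalue of $Q$. The letter $c$ denotes positive constants that depend only on the bound $\Gamma$ of Assumption 1 and may change from line to line.

## II. Model description

Each node is susceptible ($\mathsf S$), exposed ($\mathsf E$), infected and symptomatic ($\mathsf I$), or vigilant ($\mathsf V$). A node in state $\sigma\in\{\mathsf E,\mathsf I\}$ is *active in phase* $\sigma$. Such a node $j$ contacts node $i$ at rate $a_{ij}\beta_i^\sigma$. The contact moves $i$ to $\mathsf E$ if $i$ is susceptible, and otherwise has no effect. The other transitions of node $i$ are

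$$\mathsf E\xrightarrow{\ \varepsilon_i\ }\mathsf I\ \text{(onset)},\qquad \mathsf I\xrightarrow{\ \delta_i\ }\mathsf V\ \text{(recovery)},\qquad \mathsf V\xrightarrow{\ \gamma_i\ }\mathsf S,\qquad \mathsf S\xrightarrow{\ \theta_i\ }\mathsf V .$$

This is the Markov process of [1]. The initial state is arbitrary.

A *case* $f$ is one passage of a node through the active states. It has an infection time $t_f$ and an onset time $t_f'$. Cases active at time $0$ are *initial*; for them $t_f=0$, and $t'_f=0$ if they start in $\mathsf I$. Every other case has a *parent*, the case that infected it. Let $T$ be the first time with no active node, and let $J$ be the total number of cases.

Put $\tau_i=\gamma_i/(\theta_i+\gamma_i)$. An *allocation* $x=(x_i^\theta,x_i^{\mathsf E},x_i^{\mathsf I},x_i^\delta)_{i=1}^N\ge0$ sets

$$\tau_i=\bar\tau_i e^{-x_i^\theta},\qquad \beta_i^\sigma=\bar\beta_i^\sigma e^{-x_i^\sigma},\qquad \delta_i=\underline\delta_i+x_i^\delta ,$$

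where $x=0$ corresponds to no investment. Let $K$ be the set of affordable allocations.

**Assumption 1** *The set $K\subset\mathbb R_{\ge0}^{4N}$ is nonempty, compact and convex, and $0\le x'\le x\in K$ implies $x'\in K$. There is $\Gamma\ge2$ such that, for all $x\in K$ and all $i,\sigma$,*

$$\varepsilon_i,\gamma_i,\delta_i\in[1/\Gamma,\Gamma],\qquad \tau_i\ge1/\Gamma,\qquad \beta_i^\sigma\ge\bar\beta_i^\sigma/\Gamma .$$

Thus $x_i^\theta,x_i^\sigma\le\log\Gamma$ and $x_i^\delta\le\Gamma$ on $K$. The assumption places no restriction on $A$.

**Remark II.1 (Relation to geometric programming)** The budget sets of [1] satisfy Assumption 1. Their costs are monotone and, up to constants, posynomial in $\tau_i$, $\beta_i^\sigma$ and $\phi-\delta_i$ for a constant $\phi$. A posynomial is convex in the logarithm of its argument. The treatment cost is then a convex nonincreasing function of the concave function $\log(\phi-\delta_i)$, so it is convex in $\delta_i$. •

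The controller sees which nodes are symptomatic at each time. At each onset, independently with probability $q$, the case is *traced*: a report gives its infection time and the node that infected it, or states that it is initial. A *policy* chooses $x(t)\in K$ from the observations made before $t$, possibly at random. The budget therefore limits the resources in use at each instant. The controller knows $K$, $\Gamma$ and how $x$ translates into rates. It does not know $A$ or the $\varepsilon_i$.

## III. Problem formulation

### A. Certificates and susceptibility

The linearized mean-field dynamics of the active states are governed by the matrix [1]

$$Q(x)=\begin{bmatrix}\operatorname{diag}(\tau\beta^{\mathsf E})A-\operatorname{diag}(\varepsilon)&\operatorname{diag}(\tau\beta^{\mathsf I})A\\ \operatorname{diag}(\varepsilon)&-\operatorname{diag}(\delta)\end{bmatrix}.$$

The budget-constrained program of [1] computes $k^*=\max_{x\in K}\,(-\lambda_1(Q(x)))$.

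For $k>0$, we call the network *$(k,\kappa)$-certified* if there are $x^*\in K$ and $u,v\in[1,\kappa]^N$ with $[u^T\ v^T]\,Q(x^*)\le-k\,[u^T\ v^T]$. Marking the rates under $x^*$ with a star, this says that for every $j$,

$$\sum_i a_{ij}\tau_i^*\beta_i^{\mathsf E*}u_i\le(\varepsilon_j-k)u_j-\varepsilon_jv_j,\qquad \sum_i a_{ij}\tau_i^*\beta_i^{\mathsf I*}u_i\le(\delta_j^*-k)v_j. \tag{1}$$

In particular $k\le\varepsilon_j\le\Gamma$ and $v_j\le u_j$. If $A$ is strongly connected and $k^*>0$, the left Perron vector at the optimum gives a $(k^*,\kappa)$-certificate for some finite $\kappa$.

The number $\kappa$ measures superspreading. Indeed, for $0<k<k^*$ and an optimal $x^*$, the vector $\Gamma\int_0^\infty e^{kt}\mathbf 1^Te^{Q(x^*)t}dt$ is a certificate. Its entries are time-weighted sizes of the linearized outbreaks started by single cases.

To use (1) for the exact process we must account for the factor $\tau_i$. Let $\mathcal F_t$ be the history of all contacts and their outcomes, onsets, recoveries, reports and random choices of the policy. It omits the switches between $\mathsf S$ and $\mathsf V$. Let $s_i(t)$ be the conditional probability, given $\mathcal F_{t-}$, that $i$ is susceptible just before $t$.

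**Proposition III.1** *Under any policy, a node $j$ in phase $\sigma$ infects $i$ with $\mathcal F$-intensity $a_{ij}\beta_i^\sigma(t)s_i(t)$. Moreover:*

*(a) If the allocation is constant on $(t_0,t]$, then $s_i(t)\le\tau_i\,(1+\Gamma e^{-(t-t_0)/\Gamma})$.*

*(b) If $\tau_i$ can decrease only at onsets of node $i$, then $s_i(t)\le\tau_i(t)$ at all times after the first case at $i$ begins.*

*Proof:* In the Appendix. ■

### B. Allocation without the network

**Problem III.2 (Model-free budget-constrained allocation)** Find a policy, not depending on $A$, under which the exact process decays at rate at least $k^*$.

**Problem III.3 (Cost of learning)** Determine the smallest value of $\mathbb EJ$ that a policy can guarantee on all $(k,\kappa)$-certified networks.

The benchmark in Problem III.2 is the optimum of [1]. A feedback controller that knows the network may do better than $k^*$, and we make no claim about that optimum.

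## IV. An online optimization framework

### A. Projected gradient steps

**Lemma IV.1** *Let $\mathcal Z$ be closed and convex, let $z^*\in\mathcal Z$, and let $z^+=\Pi_{\mathcal Z}(z+d)$. Then*

$$\|z^+-z^*\|^2\le\|z-z^*\|^2+2\langle d,z-z^*\rangle+\|d\|^2. \tag{2}$$

*Under Assumption 1, $\Pi_K(x)\le x$ for every $x\ge0$.*

*Proof:* Inequality (2) holds because projections are nonexpansive. The entrywise minimum of $x$ and $\Pi_K(x)$ lies in $K$ and is at least as close to $x$ as $\Pi_K(x)$ is. By uniqueness it equals $\Pi_K(x)$. ■

### B. Attaining the optimal decay rate

Let $q=1$. We divide time into episodes. Consider one episode, shifted to $[0,L]$, and a case $f$ active at a time $s\in[0,L]$. Following parents back to a case active at time $0$ gives the *chain* $f_0,\dots,f_\ell=f$, which has $\ell=\ell(f)$ links. The chain is *carried* by $f_0$ until $f_1$ is infected, then by $f_1$, and so on up to time $s$. Its *count vector* $g(f,s)\in\mathbb R_{\ge0}^{4N}$ has the following entries:

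- $g_i^\theta$ is the number of links into node $i$;
- $g_i^\sigma$ is the number of those links whose infector was in phase $\sigma$;
- $g_i^\delta$ is the time for which the chain is carried by a symptomatic case at node $i$.

Call $f$ *documented* if all members of its chain have had their onset by time $L$. At the end of the episode, the reports determine the documented cases and their count vectors.

**Chain policy.** Set $x_1=0$. Episode $r$ has length $L_r=\sqrt{1+r/N}$ and uses the allocation $x_r$. At its end, choose a documented case that stays active latest in the episode. Let $g_r$ be its count vector at its recovery, or at the end of the episode if it is still active. Put $g_r=0$ if there is no documented case, or if the chosen chain has more than $3\Gamma^3L_r$ links. Then set

$$x_{r+1}=\Pi_K\!\left(x_r+g_r/L_r^2\right).$$

**Theorem IV.2 (Solution to the model-free budget-constrained problem)** *Let Assumption 1 hold and let $q=1$. On every $(k,\kappa)$-certified network and from every initial state, the chain policy satisfies*

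$$\mathbb P(T>t)\le\exp\!\left(-kt+cN^{1/3}t^{2/3}\log(\kappa t)\right)\qquad\text{for all }t\ge N. \tag{3}$$

*In particular, if $A$ is strongly connected and $k^*>0$, then*

$$\limsup_{t\to\infty}\frac1t\log\mathbb E\,[\text{number of active nodes at time }t]\le-k^*.$$

The proof rests on a one-episode estimate that holds however poor the current allocation is.

**Lemma IV.3** *Consider an episode $[0,L]$ with $L\ge1$ and allocation $x\in K$. Let $g$ be the vector selected at its end. Then*

$$\mathbb E\left[\mathbf 1_{T>L}\,e^{\langle g,x-x^*\rangle}\,\middle|\,\mathcal F_0\right]\le cN^2\kappa L\,e^{-kL}.$$

*Proof:* All expectations are conditional on $\mathcal F_0$. For an active case $f$ at node $j$, let $w_f=u_j$ in phase $\mathsf E$ and $w_f=v_j$ in phase $\mathsf I$. For $\lambda\ge1$, define

$$Z_\lambda(s)=\sum_{f\text{ active at }s}\lambda^{\ell(f)}e^{\langle g(f,s),x-x^*\rangle}\,w_f .$$

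This is integrable because the number of contacts in the episode is dominated by a Poisson variable.

A link into $i$ from phase $\sigma$ multiplies the exponential by $\tau_i^*\beta_i^{\sigma*}/(\tau_i\beta_i^\sigma)$. While the carrier is symptomatic at $j$, the exponential grows at rate $\delta_j-\delta_j^*$. Put $\zeta(s)=\Gamma e^{-s/\Gamma}$. By Proposition III.1(a), the drift due to a case $f$ at node $j$, divided by $\lambda^{\ell(f)}e^{\langle g(f,s),x-x^*\rangle}$, is at most

$$\begin{aligned}
&\varepsilon_j(v_j-u_j)+\lambda(1+\zeta)\textstyle\sum_i a_{ij}\tau_i^*\beta_i^{\mathsf E*}u_i&&\text{in phase }\mathsf E,\\
&(\delta_j-\delta_j^*)v_j-\delta_jv_j+\lambda(1+\zeta)\textstyle\sum_i a_{ij}\tau_i^*\beta_i^{\mathsf I*}u_i&&\text{in phase }\mathsf I.
\end{aligned}$$

By (1), each sum over $i$ is at most $\Gamma w_f$, and both lines are at most $[-k+(\lambda(1+\zeta)-1)\Gamma]\,w_f$. Since $Z_\lambda(0)\le N\kappa$ and $\int_0^\infty\zeta=\Gamma^2$, Grönwall's inequality gives

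$$\mathbb EZ_\lambda(s)\le N\kappa\exp\!\left(-ks+(\lambda-1)\Gamma s+\lambda\Gamma^3\right). \tag{4}$$

Now fix $\lambda=3\Gamma^2$ and define

$$W_f(s)=\left(1+e^{-(\lambda-1)\Gamma L}\lambda^{\ell(f)}\right)e^{\langle g(f,s),x-x^*\rangle}.$$

Applying (4) with parameters $1$ and $\lambda$, and using $w_f\ge1$, we obtain

$$\mathbb E\sum_{f\text{ active at }s}W_f(s)\le cN\kappa e^{-ks}\qquad(0\le s\le L). \tag{5}$$

The bounds on $x^*$ give $e^{\langle g(f,s),x-x^*\rangle}\ge\Gamma^{-2\ell(f)}e^{-\Gamma L}$. Hence $W_f(s)\ge3^{\ell(f)}e^{-\lambda\Gamma L}\ge1$ whenever $\ell(f)>3\Gamma^3L$.

Let $\bar s$ be the time at which the chosen case $f$ is evaluated, with $\bar s=0$ if no case is documented. When a case is chosen, we have shown that $e^{\langle g,x-x^*\rangle}\le W_f(\bar s)$, whether or not its chain is discarded for being too long.

Let $F_s$ be the event that some node is exposed throughout $[s,L]$. We claim that $T>L$ and $\bar s<L$ imply $F_{\bar s}$. Take a case active at time $L$. It is not documented, so its chain has a first member $f_h$ with no onset by time $L$. If $h=0$, that member is exposed throughout $[0,L]$. Otherwise $f_{h-1}$ is documented and active when $f_h$ is infected. That infection therefore occurs no later than $\bar s$, and the claim follows.

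Separating the possibilities $\bar s=L$, $0<\bar s<L$ and $\bar s=0$, we get

$$\mathbf 1_{T>L}\,e^{\langle g,x-x^*\rangle}\le\sum_{f\text{ active at }L}W_f(L)+\sum_{f\text{ recovers at }s\in(0,L)}W_f(s)\mathbf 1_{F_s}+\mathbf 1_{F_0}.$$

Since every $\varepsilon_j\ge k$, we have $\mathbb P(F_s\mid\mathcal F_s)\le Ne^{-k(L-s)}$. Recoveries occur at rate at most $\Gamma$. By (5), the expectation of the right side is at most

$$cN\kappa e^{-kL}+\int_0^L\Gamma\cdot cN\kappa e^{-ks}\cdot Ne^{-k(L-s)}\,ds+Ne^{-kL}.\qquad■$$

*Proof of Theorem IV.2:* Let $t_n=L_1+\dots+L_n$. Iterating Lemma IV.3 gives

$$\mathbb E\Big[\mathbf 1_{T>t_n}\exp\sum_{r\le n}\langle g_r,x_r-x^*\rangle\Big]\le(cN^2\kappa L_n)^ne^{-kt_n}. \tag{6}$$

By construction $\|g_r\|\le(6\Gamma^3+1)L_r$, and $\operatorname{diam}(K)^2\le4N\Gamma^2$. Apply (2) with $d=g_r/L_r^2$, multiply by $L_r^2/2$, and sum over $r$. Since $L_r$ is increasing, on every sample path

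$$\sum_{r\le n}\langle g_r,x^*-x_r\rangle\le\frac{L_n^2\operatorname{diam}(K)^2}{2}+\sum_{r\le n}\frac{\|g_r\|^2}{2L_r^2}\le c(N+n).$$

Together with (6), this yields $\mathbb P(T>t_n)\le e^{c(N+n)}(cN^2\kappa L_n)^ne^{-kt_n}$.

Given $t\ge N$, choose $n\ge0$ with $t_n\le t<t_{n+1}$, and put $m=N^{1/3}t^{2/3}\in[N,t]$. From $t_n\ge\frac23n^{3/2}N^{-1/2}$ we get $n\le2m$, and so $L_{n+1}\le n+2\le3m$. Since $kt_n\ge kt-\Gamma L_{n+1}$, inequality (3) follows. The last assertion holds because at most $N$ nodes are active. ■

For a large enough constant $c$, put $t_{\rm ext}=cNk^{-3}\log^3(\Gamma N\kappa/k)$. Then (3) gives

$$\mathbb P(T>t)\le e^{-kt/2}\qquad\text{for all }t\ge t_{\rm ext}. \tag{7}$$

This also handles the rate-constrained problem of [1], in which the required budget is unknown.

**Corollary IV.4 (Unknown minimum budget)** *Let $q=1$, and let the budget sets $K(C)$ increase with $C$ and satisfy Assumption 1 with a common $\Gamma$. Let $C^*$ be the least budget at which the network is $(k,\kappa)$-certified. Given $k$, $\kappa$, $C_0>0$ and $\alpha,\rho\in(0,1)$, but not $C^*$, there is a policy that, with probability at least $1-\rho$, eradicates the disease without using a budget above $\max\{C_0,(1+\alpha)C^*\}$.*

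*Proof:* For $p=0,1,\dots$, restart the chain policy with budget $C_0(1+\alpha)^p$ and run it for time $t_{\rm ext}+(2/k)\log(1/\rho)$. Apply (7) to the first stage whose budget is at least $C^*$. ■

**Remark IV.5 (Changing networks)** The proofs in this section use (1) only at single instants. They hold unchanged for a deterministic time-varying network $A(t)$ that satisfies (1) at all times with the same $x^*,u,v$. •

### C. Eradication with few infections

The chain policy needs complete tracing and learns from only one chain per episode. Our second policy learns from every traced infection. It keeps a state $z=(x,y)$ in $\mathcal Z=K\times[0,\log\kappa]^N$, in which $e^{y_i}$ plays the role of $u_i$. We write $z(t)$ for the state before any update at time $t$.

Suppose that a case $f$ at node $i$ was infected by node $j$ in phase $\sigma$. Define the convex functions

$$h_f(x)=\log(\tau_i\beta_i^\sigma)-\mathbf 1_{\sigma=\mathsf I}\log\delta_j,\qquad \varphi_f(z)=h_f(x)+y_i-y_j .$$

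A report on $f$ determines $\varphi_f$, because the controller knows whether $j$ was symptomatic at time $t_f$.

**Pair policy.** Start from $z=0$. At the onset of a traced noninitial case $f$ at node $i$, set

$$z\leftarrow\Pi_{\mathcal Z}\!\left(z-\eta\,e^{y_i}\nabla\varphi_f(z)\right).$$

Before projection, the step raises $x_i^\theta$, $x_i^\sigma$ and $y_j$ by $\eta e^{y_i}$, and lowers $y_i$ by the same amount. If $\sigma=\mathsf I$, it also raises $x_j^\delta$ by $\eta e^{y_i}/\delta_j$. The infectee thus gains protection in proportion to its estimated importance, and passes some of that importance to its infector.

**Theorem IV.6 (Cost of learning: upper bound)** *Let Assumption 1 hold, and put $D=\log(2\Gamma\kappa/k)$. There is $c_0>0$, depending only on $\Gamma$, such that the pair policy with $\eta=c_0k/(\kappa D)$ satisfies*

$$\mathbb EJ\le c\,\frac{\kappa N D^3}{q\,k^2}$$

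*for every $q\in(0,1]$, every $(k,\kappa)$-certified network and every initial state.*

*Proof:* All rates are bounded, and from any state the disease dies out within unit time with probability bounded below. Hence $\mathbb EJ<\infty$, which justifies the rearrangements below.

By Lemma IV.1, a coordinate of $x$ can rise only when the step raises it, and by no more than the step. So $x_i^\theta$ and $x_i^\sigma$ can rise, and $y_i$ can fall, only at onsets of node $i$. In particular, Proposition III.1(b) applies.

For a case $f$ at node $i$, put $\nu_f=e^{y_i(t_f)}$ and $\omega_f=e^{y_i(t_f')}$. Then $1\le\nu_f\le\omega_f\le\kappa$. It suffices to bound the expectation of $\Omega=\sum_f\omega_f\ge J$. Call $f$ a *repeat* case if it is not the first case at its node.

*Step 1: regret.* Let $z^*=(x^*,\log u)$. For noninitial $f$, put $\xi_f=\varphi_f(z^*)-\varphi_f(z(t_f'))$. We have $|\xi_f|\le cD$, $\|z^*\|^2\le cND^2$ and $\|\nabla\varphi_f\|^2\le4+\Gamma^2$. Summing (2) over the updates and using convexity gives

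$$0\le\|z^*\|^2+\sum_{f\text{ traced, noninitial}}\left(2\eta\,\omega_f\xi_f+c\eta^2\kappa\,\omega_f\right).$$

Each summand is determined before it is decided whether $f$ is traced. Take expectations, divide by $2\eta q$, and add $\mathbb E\Omega$ to both sides. At most $N$ cases are not repeats, so

$$\mathbb E\Omega\le\mathbb E\sum_{f\text{ repeat}}\omega_f(1+\xi_f)+c\eta\kappa\,\mathbb E\Omega+cN\kappa D+\frac{cND^2}{\eta q}. \tag{8}$$

*Step 2: comparison with the certificate.* For a repeat case $f$ at node $i$ whose parent $p$ is at node $j$, define

$$b_f=e^{h_f(x^*)-h_f(x(t_f))}\,\frac{u_i}{u_j},\qquad \bar b_f=\min\{1,b_f\}.$$

By Proposition III.1(b) and (1), the sum of $b_f$ over the repeat children of $p$ has intensity at most

$$\varepsilon_j-k-\varepsilon_j\frac{v_j}{u_j}\ \text{ in phase }\mathsf E,\qquad\quad \delta_j(t)\frac{v_j}{u_j}\ \text{ in phase }\mathsf I. \tag{9}$$

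Both quantities are at most $\Gamma$. Phase $\mathsf E$ has mean length $1/\varepsilon_j$, and the integral of $\delta_j(t)$ over phase $\mathsf I$ has mean $1$. Given $\mathcal F_{t_p}$, the expected sum is therefore at most $1-k/\varepsilon_j\le1-k/\Gamma$. This includes initially symptomatic $p$, since $v_j/u_j\le1-k/\varepsilon_j$. Writing $p(f)$ for the parent of $f$, we conclude that

$$\mathbb E\sum_{f\text{ repeat}}b_f\,\nu_{p(f)}\le(1-k/\Gamma)\,\mathbb E\Omega. \tag{10}$$

*Step 3: the reporting delay.* Keep the notation of Step 2. The coordinates $x_i^\theta$ and $x_i^\sigma$ do not rise between $t_f$ and $t_f'$, so

$$\xi_f\le\log\frac{b_f}{\omega_f}+y_j(t_f')+\mathbf 1_{\sigma=\mathsf I}\log\frac{\delta_j(t_f')}{\delta_j(t_f)}. \tag{11}$$

Only a report naming $j$ as the infector can raise $y_j$ or $\delta_j$. Such a report, on a case $f'$, raises $y_j$ by at most $\eta\omega_{f'}$ and $\log\delta_j$ by at most $\Gamma^2\eta\omega_{f'}$. Let $\Delta_f$ be the sum of $(1+\Gamma^2)\eta\,\omega_{f'}$ over the reports naming $j$ during $[t_p,t_f']$. Then (11) gives the two bounds

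$$\xi_f\le\log\frac{\Gamma^2\kappa b_f}{\omega_f},\qquad \xi_f\le\log\frac{b_f\nu_p}{\omega_f}+\Delta_f .$$

If $\omega_f\ge e\Gamma^2\kappa b_f$, the first bound shows that $1+\xi_f\le0$. Otherwise $\omega_f\le e\Gamma^2\kappa\bar b_f$, and we use the second bound with the inequality $\omega(1+\log(a/\omega))\le a$. In both situations,

$$\omega_f(1+\xi_f)\le b_f\nu_p+e\Gamma^2\kappa\,\bar b_f\Delta_f. \tag{12}$$

*Step 4: summing the delay terms.* Fix $H>0$. Call a case $p$ at node $j$ *regular* if

1. $p$ is active for at most $H$ units of time;
2. every child of $p$ has its onset within time $H$ of its infection;
3. the sum of $\bar b_f$ over the repeat cases infected by node $j$ during $[t_p,t_p+3H]$ is at most $7\Gamma H$.

Fix a report naming $j$ at time $s$. Suppose it contributes to $\Delta_f$ and that $p=p(f)$ is regular. Then $t_p\in[s-2H,s]$ and $t_f\in[t_p,s+H]$. Applying condition 3 to the earliest such $p$ shows that the sum of $\bar b_f$ over all such $f$ is at most $7\Gamma H$. Summing over the reports gives

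$$\sum_{f\text{ repeat},\ p(f)\text{ regular}}\bar b_f\Delta_f\le c\eta H\,\Omega. \tag{13}$$

It remains to treat irregular parents. Condition on $\mathcal F_{t_p}$, and let $n_p$ be the number of children of $p$. By (1) and Assumption 1, $p$ makes contacts at total rate at most $\Gamma^3\kappa$, and each phase ends at rate at least $1/\Gamma$. So $n_p$ is dominated by a sum of two geometric variables, with $\mathbb En_p\le c\kappa$ and $\mathbb En_p^2\le c\kappa^2$.

Condition 1 fails with probability at most $2e^{-H/(2\Gamma)}$, and condition 2 with probability at most $c\kappa e^{-H/\Gamma}$. Since $e^{b}-1\le(e-1)b$ on $[0,1]$, the intensity bound (9) shows that the exponential of the sum in condition 3 has mean at most $e^{3(e-1)\Gamma H}$. Condition 3 thus fails with probability at most $e^{-H}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\left[n_p\mathbf 1_{p\text{ irregular}}\mid\mathcal F_{t_p}\right]\le c\kappa^{3/2}e^{-H/(4\Gamma)}.$$

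Each child contributes at most $c\kappa D$ to the sum in (8). Choose $H=c_1D$, with $c_1$ so large that $c\kappa^{5/2}De^{-H/(4\Gamma)}\le k/(4\Gamma)$. The children of irregular parents then contribute at most $\frac{k}{4\Gamma}\mathbb EJ\le\frac k{4\Gamma}\mathbb E\Omega$.

*Step 5: conclusion.* Use (12) for the children of regular parents, and substitute (10) and (13) into (8):

$$\mathbb E\Omega\le\Big(1-\frac{3k}{4\Gamma}+c\eta\kappa D\Big)\mathbb E\Omega+cN\kappa D+\frac{cND^2}{\eta q}.$$

Choose $c_0$ so that $c\eta\kappa D\le k/(4\Gamma)$, and rearrange. ■

**Remark IV.7 (Comparison with a known network)** Suppose that all nodes start exposed and that $x(t)\equiv x^*$. Every noninitial case is then a repeat, with $b_f=u_i/u_j$. The bound (9) shows that the children of a case at $j$ have expected total $u$-weight at most $(1-k/\Gamma)u_j$. Summing over generations gives $\mathbb EJ\le(\Gamma/k)\sum_iu_i$. •

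## V. The value of tracing

We now show that the factor $\kappa N/q$ cannot be avoided.

**Theorem V.1 (Cost of learning: lower bound)** *There are absolute constants $\Gamma,\kappa_0,c>0$ with the following property. Whenever $\kappa_0\le\kappa\le N/(\kappa_0\log N)$, there are node rates and a set $K$ satisfying Assumption 1 such that, for every $q\in[0,1]$ and every policy, some strongly connected $(1/4,\kappa)$-certified network has*

$$\mathbb P\Big(T\ge c\kappa\min\{1/q,N\}\ \text{ and }\ J\ge c\kappa N\min\{1/q,N\}\Big)\ge\frac12$$

*when all nodes start exposed. This holds even if the policy observes the state of every node and receives each report at the moment of infection. On the same network, a constant allocation in $K$ achieves $\mathbb EJ\le N/c$.*

*Proof:* Define the absolute constants

$$\pi=6^{-3}e^{-8}(1-e^{-1}),\quad \alpha=\frac8\pi,\quad \underline\beta=\frac1{16\alpha^2},\quad \rho=\frac{\pi\underline\beta}{32},\quad w_-=\frac1{8\alpha},\quad w_+=\frac\alpha\rho .$$

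*Step 1: the networks.* There are $M=\lceil c_2N/\kappa\rceil$ *hubs* and $n=N-M$ *residents*, where $c_2=2w_+/w_-$. For large $\kappa_0$ we have $\kappa_0\log N\le M\le n$ and $n/M\ge\kappa/(4c_2)$.

Each resident $j$ is independently a *spreader*, with $w_j=w_+$, with probability $\rho$. Otherwise $w_j=w_-$. For each hub $h$ and resident $j$, put $a_{hj}=w_j/n$ and $a_{jh}=\alpha/M$. There are no other edges.

All $\varepsilon_i,\delta_i,\gamma_i,\theta_i$ equal $1$, so $\tau_i=1/2$. Hubs have $\beta^{\mathsf E}=\beta^{\mathsf I}=1$, and residents have $\beta^{\mathsf I}=\underline\beta$. The only controls are the residents' rates $\beta_j^{\mathsf E}\in[\underline\beta,1]$, subject to

$$\sum_j\left(1/\beta_j^{\mathsf E}-1\right)\le2\rho n/\underline\beta=\pi n/16. \tag{14}$$

Assumption 1 holds with $\Gamma=1/\underline\beta$.

Suppose there are at most $2\rho n$ spreaders. Setting $\beta_j^{\mathsf E*}=\underline\beta$ for spreaders and $\beta_j^{\mathsf E*}=1$ for other residents is then affordable. Take $u_j=w_j$ for residents, $u_h=n/(2M)$ for hubs, and $v=u/2$. For a resident $j$, both sums in (1) equal $u_j/4$. For a hub, both are at most

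$$\frac{\alpha}{2M}\left(nw_-+2\rho n\underline\beta w_+\right)=\frac{u_h}{4}.$$

So (1) holds with $k=1/4$. After multiplication by $2/w_-$, the entries of $u$ and $v$ lie in $[1,\kappa]$, and $\sum_iu_i=O(N)$. Remark IV.7 gives the last assertion of the theorem.

*Step 2: information arrives slowly.* Let

$$t_*=\Big\lfloor\frac{c_3\,n}{M(q+1/n)}\Big\rfloor,$$

where $c_3\in(0,1)$ is a small absolute constant. For large $\kappa_0$, we have $c\kappa\min\{1/q,N\}\le t_*\le N^2$. Let $Y$ consist of the state trajectory up to time $t_*$, the reports on infections up to that time, and the policy's random seed. Let $P_w$ be the law of $Y$ given $w$, and let $w^{(j)}$ be $w$ with its $j$th entry switched. The chain rule for mutual information, independence of the $w_j$, and convexity of relative entropy give

$$I(w;Y)\le\sum_jI(w_j;Y\mid w_{-j})\le\mathbb E\sum_j\mathrm{KL}(P_w\,\|\,P_{w^{(j)}}).$$

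For marked point processes with bounded intensities $\mu$ and $\mu'$ that vanish together, the likelihood ratio formula [20] gives

$$\mathrm{KL}=\mathbb E\int\sum_{\text{marks}}\Big(\mu\log\frac{\mu}{\mu'}-\mu+\mu'\Big)dt\le\mathbb E\int\sum_{\text{marks}}\frac{(\mu-\mu')^2}{\mu'}\,dt .$$

Switching $w_j$ affects only the infection of susceptible hubs, and only while $j$ is active. Suppose that $m\ge1$ residents are active. For one hub and one active $j$, untraced infections contribute at most $(w_+/n)^2/(mw_-/n)$ to the last integrand. Infections traced to $j$ contribute at most $q(w_+/n)^2/(w_-/n)$. Summing over the hubs and the $m$ active residents gives

$$I(w;Y)\le\frac{w_+^2}{w_-}\,M\Big(\frac1n+q\Big)t_*\le\frac{w_+^2}{w_-}\,c_3n. \tag{15}$$

*Step 3: most spreaders remain unprotected.* For an integer $0\le r<t_*$, let $U_r$ be the set of residents whose rate $\beta_j^{\mathsf E}$ has average less than $1/2$ over $(r+\frac12,r+1)$. This set is a function of $Y$. By Jensen's inequality and (14), $|U_r|\le\pi n/16$.

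Let $B$ be the event that some $U_r$ contains more than $\pi\rho n/4$ spreaders. If $w$ and $Y$ were independent, the Chernoff bound would give $B$ probability at most $N^2e^{-2c_4n}\le e^{-c_4n}$, for an absolute $c_4>0$ and large $\kappa_0$. Applying the data processing inequality to the indicator of $B$ gives

$$\mathbb P(B)\le\frac{I(w;Y)+\log2}{c_4n}.$$

By (15), this is at most $1/4$ if $c_3$ is small and $\kappa_0$ is large.

*Step 4: persistence.* Construct the process from four independent unit-rate Poisson clocks at each node, for onset, recovery, waning ($\mathsf V\to\mathsf S$) and vaccination ($\mathsf S\to\mathsf V$). For each node and each half-unit time interval, generate incoming contacts from a fresh unit-rate Poisson process, run at the speed of the node's total incoming contact rate.

Call a node *$r$-ready* if both of the following hold:

- Its four clocks ring exactly three times in $[r,r+2]$: onset in $(r,r+\frac16)$, recovery in $(r+\frac16,r+\frac13)$, and waning in $(r+\frac13,r+\frac12)$.
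- Its contact process for $(r+\frac12,r+1]$ has a point in $[0,1]$.

For fixed $r$, nodes are $r$-ready with probability $\pi$, independently of each other and of $w$.

Consider an $r$-ready node whose incoming contact rate has integral at least $1$ over $(r+\frac12,r+1]$. Either it is infected between its onset ring and time $r+\frac12$, or it is susceptible at time $r+\frac12$ and is infected by time $r+1$. In both situations it starts a new case in $(r,r+1]$ and remains exposed throughout $[r+1,r+2]$.

Since $n\ge M\ge\kappa_0\log N$ and $t_*\le N^2$, Chernoff and union bounds show that the following hold together with probability at least $3/4$:

- There are at most $2\rho n$ spreaders.
- For each $r<t_*$, at least $\pi\rho n/2$ spreaders and $\pi M/2$ hubs are $r$-ready.
- At least $\pi\rho n/4$ spreaders and $\pi M/2$ hubs have no onset ring in $[0,1]$.

Assume these events and the complement of $B$. We show by induction that, for each $r\le t_*$, at least $\pi\rho n/4$ spreaders and $\pi M/2$ hubs are exposed throughout $[r,r+1]$. The third event gives this for $r=0$.

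Suppose it holds for some $r<t_*$. During $[r,r+1]$, each hub is contacted at rate at least $\pi\rho w_+/4=2$. Each resident $j$ is contacted at rate at least $(\pi\alpha/2)\beta_j^{\mathsf E}(t)=4\beta_j^{\mathsf E}(t)$. So the integral over $(r+\frac12,r+1]$ is at least $1$ for every hub and for every resident outside $U_r$. All $r$-ready hubs, and at least $\pi\rho n/4$ $r$-ready spreaders, therefore start new cases and stay exposed throughout $[r+1,r+2]$. This completes the induction.

With probability at least $1/2$, then, there are at most $2\rho n$ spreaders, $T\ge t_*$, and $J\ge\pi\rho nt_*/4$. Averaging over $w$ yields a fixed network with the stated properties. ■

**Remark V.2 (Tightness)** Take $k=1/4$, $\Gamma$ and $\kappa$ as in Theorem V.1, and $q\ge1/N$. The answer to Problem III.3, for the worst admissible $K$ and node rates, then lies between constant multiples of $\kappa N/q$ and $\kappa N\log^3\kappa/q$. For $\kappa=\kappa_0$ it is $\Theta(N/q)$, while without tracing it is $\Omega(N^2)$. Taking $q=1$ and $\kappa$ of order $N/\log N$ gives $T=\Omega(N/\log N)$. Hence the $O(N\log^3N)$ extinction time in (7) is also optimal in the worst case, up to logarithmic factors. •

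## VI. Conclusions

Under a convex budget constraint and bounded node rates, complete tracing of symptomatic cases can replace knowledge of the contact network. Whenever the geometric program of [1] has a positive optimal decay rate on a strongly connected network, the chain policy attains that rate for the exact G-SEIV process. Under partial tracing, and at a fixed certified decay rate, the worst-case number of infections needed for eradication is $\kappa N/q$ up to logarithms in $\kappa$, in the range of Remark V.2.

We have not shown that the dependence on $k$ in Theorem IV.6, or the power $t^{2/3}$ in Theorem IV.2, is optimal. Our policies also rely on accurate reports and on free reallocation of resources. Erroneous tracing and switching costs remain to be studied.

## Appendix

*Proof of Proposition III.1*

Call a node healthy if it is in $\mathsf S$ or $\mathsf V$. The rates of contacts, onsets and recoveries depend only on the phases of the active nodes and on the allocation, all of which are $\mathcal F$-predictable. The times and identities of these events therefore give no further information about the states of healthy nodes. The only event that depends on such a state is the outcome of a contact, and it reveals the state of the contacted node alone. After a failed contact that node is in $\mathsf V$, and after a successful one it is active. A node that recovers is also in $\mathsf V$.

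Between consecutive $\mathcal F$-events, the healthy nodes evolve as independent two-state chains with rates $\theta_i(t)$ and $\gamma_i$ determined by the history. Induction over the events shows that their states are conditionally independent given $\mathcal F_t$. It also shows that $s_i=0$ while $i$ is active, that $s_i$ restarts from $0$ after a recovery of $i$ or a failed contact to $i$, and that otherwise

$$\dot s_i=\gamma_i(1-s_i)-\theta_is_i=\gamma_i\,(1-s_i/\tau_i). \tag{16}$$

A contact to $i$ succeeds with conditional probability $s_i$, which gives the stated intensity.

For (a), equation (16) and $s_i\le1$ give $s_i(t)\le\tau_i+e^{-\gamma_i(t-t_0)}$, since resets only lower $s_i$. Now use $\gamma_i,\tau_i\ge1/\Gamma$.

For (b), every healthy period after the first case at $i$ starts with $s_i=0$, and $\tau_i$ is nondecreasing during that period. By (16), $s_i$ cannot cross $\tau_i$ from below. ■
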